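\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tf}{\tilde f}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\op}{o_{\Pr}}
\newcommand{\qeda}{\hfill$\square$}

\title{Retraining a Support Vector Machine on bagged support vectors is inconsistent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A widely used way of training a support vector machine (SVM) on a large sample is to split the sample, solve each part, and retrain on the pooled support vectors. We prove that, with the Gaussian kernel and noisy labels, this procedure fails in situations where the SVM of each part and the SVM of the whole sample are both consistent. Two parts are enough: on the line, for every sufficiently regular noisy distribution, the error stays bounded away from the Bayes error. For many parts we compute the limiting error in every dimension. With 10\% label noise it is 81\%. Adding ordinary observations to the support vectors repairs the procedure, and we find the exact sampling intensity that the repair requires.
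\end{abstract}

\section{Introduction}

In binary classification one observes independent pairs $(X_i,y_i)$, where $X_i\in\R^d$ has law $\mu$ and $y_i=\pm1$. Write
\[
\eta(x)=\Pr(y=1\mid X=x),\qquad \rho=\min(\eta,1-\eta),\qquad g^*=\sgn(2\eta-1).
\]
The error of a decision function $f$ is $R(f)=\Pr(\sgn f(X)\ne y)$. Its smallest value is $R^*=\int\rho\,d\mu$, attained by the Bayes rule $g^*$. A procedure is consistent if its error tends to $R^*$ in probability.

We work with the kernel $K(x,z)=\exp(-\gamma\|x-z\|^2)$, for a fixed $\gamma>0$, and its Hilbert space $H$. Let $\cF$ be the space of functions $f=w+b$, with $w\in H$ and $b\in\R$. Norms and inner products in $\cF$ refer to the component $w$. The soft margin SVM \cite{CV} on a training set $\cT$ solves
\begin{equation}\label{svm}
\underset{f\in\cF}{\text{minimize}}\quad \tfrac12\|f\|^2+C\sum_{i\in\cT}(1-y_if(X_i))_+ .
\end{equation}
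A solution and its dual multipliers $\alpha_i\in[0,C]$ satisfy
\begin{equation}\label{kkt}
\begin{gathered}
\langle f,G\rangle=\sum_{i\in\cT}\alpha_iy_iG(X_i)\quad\text{for all }G\in\cF,\\
\alpha_i=C\ \text{ if }y_if(X_i)<1,\qquad \alpha_i=0\ \text{ if }y_if(X_i)>1 .
\end{gathered}
\end{equation}
The observations with $\alpha_i>0$ are the support vectors.

Deleting the other observations does not disturb \eqref{kkt}, and many methods for large samples treat the support vectors of a subsample as a summary of it. Syed, Liu and Sung \cite{SLS} carry them from one batch to the next. Dong, Krzy\.zak and Suen \cite{DKS} collect them from disjoint blocks and retrain. The Cascade SVM of Graf et al.\ \cite{Graf} merges them two sets at a time. It reaches the full solution when iterated with feedback, and its authors report that one pass is often accurate enough. Camelo, Gonz\'alez-Lima and Quiroz \cite{CGQ} enrich the support vectors of a subsample with nearby observations. B\'arcenas, Gonz\'alez-Lima and Quiroz \cite{BGQ} pool the support vectors of many small subsamples, and add more observations where these are more concentrated.

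It has long been known that pooling can miss support vectors of the full sample \cite{CSH}, and that support vectors describe the classifier rather than the data \cite{Rup}. These facts leave open the question behind all the methods above, which is whether any accuracy is lost when the subsamples are large. The stability theorem of \cite{BGQ} does not settle it. That theorem exhibits feasible multipliers rather than those produced by retraining, and it needs a sublinear number of support vectors. Under noise, Steinwart \cite{St} proved that the fraction of support vectors tends to $2R^*$, for the Gaussian kernel and suitable costs. We know of no earlier result that decides whether the retrained classifier is consistent.

We show that it is not. Suppose that there are $L$ subsamples of size $m$, in a setting where the SVM of each subsample is consistent.
\begin{itemize}
\item On the line, for any fixed $L\ge2$ and any fixed $C$, the retrained classifier disagrees with the Bayes rule on a set of measure bounded away from zero (Theorem \ref{two}). The case $L=2$ is the basic step of the Cascade SVM. For a suitable sequence of costs, the same happens for rotation invariant problems in every dimension (Corollary \ref{radial}).
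\item In every dimension, if $\ln L/\ln m\to\infty$, the error converges to
\[
R^*+\int\frac{(1-2\rho)^2}{1-\rho}\,d\mu
\]
(Theorem \ref{many}). For a constant noise level $\rho<1/3$ this is worse than tossing a coin, and it approaches $1$ as $\rho\to0$.
\item Suppose that ordinary observations are added at rate $\kappa(x)$ per bagged observation. For fixed $L$, any positive rate restores consistency (Theorem \ref{repair}). For large $L$, the sharp threshold is $\kappa=\rho/(1-2\rho)$ (Theorem \ref{many}).
\end{itemize}

The closest earlier work is \cite{St}. From it we take the idea that, for an analytic kernel, few points lie exactly on the margin, so that the support vectors of the two classes balance each other. In logistic regression, subsampling schemes that balance the labels are known to require a correction \cite{FH}.

Section 2 describes the procedure and the two mechanisms by which it fails. Section 3 contains the statements and proofs, and Section 4 discusses their scope.

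\section{Bagging and enrichment of support vectors}

The following scheme has the structure of the one in \cite{BGQ}.

\medskip
\noindent{\it Procedure Pooled SVM}
\begin{itemize}
\item[(i)] Split $n=Lm$ observations into disjoint subsamples $\cT_1,\dots,\cT_L$ of size $m$.
\item[(ii)] Solve \eqref{svm} on each $\cT_\ell$. Call the solution $f_\ell$, its multipliers $\alpha_i$ and its set of support vectors $\cV_\ell$. Put $\cV=\bigcup_\ell\cV_\ell$ and $F=\sum_\ell f_\ell$.
\item[(iii)] Choose a set $\cD$ of additional observations, possibly empty.
\item[(iv)] Solve \eqref{svm} on $\cV\cup\cD$, with the same kernel and cost. Call the solution $\tf$ and its multipliers $\tilde\alpha_i$.
\end{itemize}
When a solution is not unique, any fixed measurable choice may be made.

Let $\kappa\ge0$ be a measurable function bounded by a positive integer $\bar\kappa$. We say that $\cD$ has \emph{intensity} $\kappa$ if it is obtained from $\bar\kappa n$ new observations by keeping each one, independently, with probability $\kappa(X)/\bar\kappa$. This is our model of the importance sampling step of \cite{BGQ}, where the intensity is computed from $\cV$.

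Two informal observations will guide the proofs.

\medskip
\noindent 1. Let $\cD=\emptyset$. By \eqref{kkt}, the objective in step (iv) equals, up to a constant,
\[
\tfrac12\|f-F\|^2+\sum_{i\in\cV}\Big[\alpha_i\,(y_if(X_i)-1)_+ +(C-\alpha_i)(1-y_if(X_i))_+\Big].
\]
Almost all the $\alpha_i$ equal $C$, and $\cV$ has points of both classes throughout the domain. So $\tf$ is roughly the projection of $F$ onto the functions bounded by $1$. At the Bayes boundary $F$ passes abruptly from $-L$ to $L$. When $L\ge2$, the difference $F-\tf$ has to absorb part of this jump. The cheapest way to do so in the Gaussian norm is to oscillate, as a Chebyshev polynomial does.

\medskip
\noindent 2. Away from the boundary, each $f_\ell$ ripples slightly around $g^*$, and the ripples are in the same places for all subsamples. Wherever $|f_\ell|>1$, only the observations whose label disagrees with $g^*$ are support vectors. If $L$ is large, step (iv) has enough data to resolve these regions, and it learns the wrong label on them.

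\section{Theoretical results}

Throughout, $m\to\infty$. The cost $C$ may be fixed or may depend on $m$, provided that it stays bounded and
\[
N=Cm\to\infty .
\]
We make the following assumption on the distribution.
\begin{itemize}
\item[(A)] $\mu$ has a bounded density supported in $\Omega=[-1,1]^d$. There is $\eta_0>0$ with $\eta_0\le\eta\le1-\eta_0$. The set $\{\eta=1/2\}$ has $\mu$-measure zero, and $g^*$ takes both values with positive probability.
\end{itemize}
The bound on $\eta$ is the one used in \cite{BGQ}. Any compact support can be placed in $\Omega$ by changing $\gamma$.

Lebesgue measure is denoted by $\lambda$, and $\|\cdot\|_\infty$, $\|\cdot\|_1$ are norms on $(\Omega,\lambda)$. An event holds \emph{with high probability} if its probability tends to $1$. The letter $c$ stands for positive constants that do not depend on $m$. They may depend on $L$ when $L$ is fixed. Put
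\[
k=\frac{\ln N}{\ln\ln N}.
\]
We will often use that $e^{ck}=N^{o(1)}$, whereas $j^j=N^{\beta+o(1)}$ if $j=\beta k+O(1)$ with $\beta>0$ fixed. The standard bounds for empirical processes that we invoke can be found in \cite{VW}.

\subsection{The Gaussian kernel and polynomials}

\begin{lemma}\label{poly}
For all $j\ge j_0(\gamma,d)$ the following hold.

\noindent(a) For every polynomial $P$ of degree at most $j$ there is $G\in H$ such that $|G-P|\le e^{-j}|P|$ on $\Omega$ and $\|G\|\le j^{2j}\|P\|_\infty$.

\noindent(b) The Taylor polynomial $P$ of degree $j$ at the origin of any $f\in\cF$ satisfies $\|f-P\|_\infty\le j^{-j/3}\|f\|$.
\end{lemma}

\emph{Proof:} The space $H$ consists of the functions $w(x)=e^{-\gamma\|x\|^2}\sum_\nu c_\nu x^\nu$ for which $\|w\|^2=\sum_\nu \nu!\,(2\gamma)^{-|\nu|}c_\nu^2$ is finite \cite{SHS}.

For (a), let $T$ be the Taylor polynomial of degree $j$ of $e^{\gamma\|x\|^2}$, and let $G=e^{-\gamma\|x\|^2}TP$. For large $j$ we have $|e^{-\gamma\|x\|^2}T-1|\le e^{-j}$ on $\Omega$. The coefficients of $TP$ are at most $e^{cj}\|P\|_\infty$, so $\|G\|^2\le(2j)!\,e^{cj}\|P\|_\infty^2$.

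For (b), the Cauchy--Schwarz inequality gives, for complex $z$,
\begin{equation}\label{entire}
|w(z)|\le\|w\|\,e^{2\gamma\|\mathrm{Im}\,z\|^2}.
\end{equation}
Apply Cauchy's estimate to $\zeta\mapsto w(\zeta x)$ on $|\zeta|=\sqrt l$. The Taylor term of degree $l$ is then at most $\|w\|e^{2\gamma dl}l^{-l/2}$ on $\Omega$. Sum over $l>j$. \qeda

\medskip
We call the Taylor polynomial of degree $\lceil7k\rceil$ the \emph{surrogate} of $f$. If $\|f\|\le N$ and $N$ is large, it is within $1/N$ of $f$ on $\Omega$.

We need two classical tools. The first is the Remez inequality of Brudnyi and Ganzburg \cite{BG}: for a nonzero polynomial of degree at most $j$ and $t>0$,
\begin{equation}\label{remez}
\lambda\{x\in\Omega:|P(x)|\le t\|P\|_\infty\}\le c_d\,t^{1/j}.
\end{equation}

The second is Jackson smoothing \cite[Ch.~7]{DL}. Given a bounded $g$ on $[-2,2]^d$, substitute $x_l=2\cos\varphi_l$ and convolve in each angle with a positive generalized Jackson kernel of degree at most $j/d$. The result $\cJ_jg$ is a polynomial in $x$ of degree at most $j$. Its value at $x$ is an average of values of $g$, in which the points at distance at least $t$ from $x$ have total weight at most $c(1+jt)^{-r}$. Here $r\ge2$ is any exponent fixed in advance. Moreover,
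\begin{equation}\label{jackson}
\|\cJ_jg-g\|_1\le c\,\omega(g,1/j),
\end{equation}
where $\omega$ is the $L^1$ modulus of continuity in the angles.

\subsection{The support vectors of one subsample}

Let $f_N$ be a minimizer of the population objective
\[
J(f)=\frac{\|f\|^2}{2N}+\E(1-yf(X))_+ ,
\]
and define the nonrandom sets
\[
A_N=\{(x,y):yf_N(x)<1\},\qquad W_N=\{x\in\Omega:|f_N(x)|\ge1\}.
\]
Inspection of the slopes of $t\mapsto\eta(1-t)_++(1-\eta)(1+t)_+$ shows that
\begin{equation}\label{excess}
\E(1-yf(X))_+-2R^*\ge\eta_0\max\Big\{\int|2\eta-1|\,|f-g^*|\,d\mu,\ \int(|f|-1)_+\,d\mu\Big\}.
\end{equation}
If $|f|\le1$, the left side equals the first integral.

\begin{proposition}\label{bag}
Assume (A).

\noindent(i) With high probability, $\|f_1\|^2\le2N$, $\|f_1\|_\infty\le e^{ck}$ and $J(f_1)\le J(f_N)+N^{-1/3}$. In probability, $R(f_1)\to R^*$, $\|f_1\|^2/N\to0$, and the mean hinge loss of $f_1$ on $\cT_1$ tends to $2R^*$.

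\noindent(ii) The symmetric difference of $\cV_1$ and $\cT_1\cap A_N$ has expected cardinality $o(m)$.

\noindent(iii) For every bounded measurable $\psi$,
\[
\int_{W_N}\psi\,d\mu\longrightarrow\int\psi\,\frac{1-2\rho}{1-\rho}\,d\mu .
\]
\end{proposition}

Part (i), applied with $n$ in place of $m$, shows that the SVM of the whole sample is also consistent.

\medskip
\emph{Proof:} The sets $\{(x,y):yP(x)\le t\}$, with $\deg P\le\lceil7k\rceil$ and $t\in\R$, form a class of VC dimension $O(k^d)$. With high probability their frequencies in $\cT_1$ are uniformly within $m^{-1/3}$ of their probabilities. The same holds for their intersections with $A_N$ and with its complement.

(i) Comparison with $f=0$ shows that $\|f_1\|^2\le2N$ and that the mean hinge loss is at most $1$. Let $P$ be the surrogate of $f_1$ and $M=1+4/\eta_0$. The frequency of $\{yP\le-M\}$ is at most $\eta_0/4$, and its probability is at least $\eta_0\,\mu\{|P|\ge M\}$. Hence $\mu\{|P|<M\}\ge1/2$, and \eqref{remez} gives $\|f_1\|_\infty\le e^{ck}$. The same two bounds hold for $f_N$.

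Consider the polynomials of degree at most $\lceil7k\rceil$ that are bounded by $e^{ck}$. By symmetrization and contraction, the largest difference between their empirical and population hinge risks has expectation at most $e^{ck}(k^d/m)^{1/2}\le N^{-1/2+o(1)}$. This yields the bound on $J(f_1)$.

Since $H$ is dense in $L^1(\mu)$, we have $J(f_N)\to2R^*$. By \eqref{excess}, both $f_N$ and $f_1$ converge to $g^*$ in $\mu$-measure, the latter in probability. The remaining claims follow.

(ii) Let $f$ be $f_1$ or $f_N$. With high probability, $f$ takes values above $1/2$ and below $-1/2$ on $\Omega$, so its surrogate satisfies $\|P\pm1\|_\infty\ge1$. With $t=N^{-1/6}$, inequality \eqref{remez} gives
\begin{equation}\label{thin}
\mu\{\,||f|-1|\le t\,\}\le c\,(2t)^{1/\lceil7k\rceil}=(\ln N)^{-1/42+o(1)}\longrightarrow0 .
\end{equation}
As $f_N$ is analytic and not constant, $\Pr(yf_N(X)=1)=0$. We may therefore differentiate $J$ at $f_N$, and obtain
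\begin{equation}\label{stat}
\langle f_N,G\rangle=N\,\E[\,yG(X)\one_{A_N}]\qquad(G\in\cF).
\end{equation}
Consequently, for every $f\in\cF$,
\begin{equation}\label{breg}
J(f)-J(f_N)=\frac{\|f-f_N\|^2}{2N}+\E\big[\,|1-yf(X)|\,\one_{A_N\triangle\{yf<1\}}\big].
\end{equation}
Let $P$ be the surrogate of $f_1$. By \eqref{kkt}, the observations counted in (ii) lie in
\[
\big(\{yP\le1+1/N\}\setminus A_N\big)\cup\big(\{yP\ge1-1/N\}\cap A_N\big).
\]
On this set, either $|1-yf_1|\le t$, or the integrand in \eqref{breg} for $f=f_1$ exceeds $t$. Its probability is thus at most $o(1)+N^{-1/3}/t=o(1)$. With high probability its frequency is also $o(1)$, which proves (ii).

(iii) By \eqref{stat}, $|\E[yG(X)\one_{A_N}]|\le\|G\|\sqrt{2/N}\to0$ for each fixed $G\in H$. By density, $\E[yg^*(X)\psi(X)\one_{A_N}]\to0$ for bounded $\psi$. Outside a set of vanishing measure we have $g^*f_N>0$. There the pair $(x,-g^*(x))$ belongs to $A_N$, and $(x,g^*(x))$ belongs to $A_N$ exactly when $x\notin W_N$. Hence
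\[
\int\psi\,\big[(1-\rho)(1-\one_{W_N})-\rho\big]\,d\mu\longrightarrow0 .
\]
Replace $\psi$ by $\psi/(1-\rho)$. \qeda

\subsection{Two subsamples are enough}

In this subsection $L\ge2$ is fixed, and we add a regularity assumption.
\begin{itemize}
\item[(B)] $d=1$ and the density is bounded away from zero on $\Omega$. There is a finite set $Z\subset(-1,1)$ such that $g^*$ changes sign at each point of $Z$ and is constant on each component of $\Omega\setminus Z$. For some $q\ge0$, the ratio $|2\eta(x)-1|/\dist(x,Z)^q$ is bounded away from zero and infinity on $\Omega\setminus Z$.
\end{itemize}
The case $q=0$ includes labels flipped with a constant probability. The case $q=1$ includes a smooth $\eta$ that crosses $1/2$ with nonzero slope.

Fix $z\in Z$. The \emph{mass} of a subset of $\cV$ is the sum of its multipliers $\alpha_i$. We first show that both classes are present in $\cV$ at scale $1/k$, and that $F$ jumps on that scale.

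\begin{lemma}\label{thick}
Assume (A) and (B). There is a constant $M$ such that, with high probability:

\noindent(i) At most $ck$ points of $\cV$ have $\alpha_i<C$.

\noindent(ii) For each label $y$ and each interval $I\subset\Omega$ of length $M/k$, the points of $\cV$ with $y_i=y$, $X_i\in I$ and $|F(X_i)|\le2L$ have mass at least $N/k$.

\noindent(iii) For each label $y$, the points of $\cV$ with $y_i=y$, $|X_i-z|\le2M/k$ and $yF(X_i)\ge7/4$ have mass at least $N/k$.
\end{lemma}

\emph{Proof:} The constants $c$ and $c_1$ in this proof do not depend on $M\ge1$.

Given $|t|\le2$, choose $x_0\in\Omega$ with $|f_\ell(x_0)-t|\ge1/2$. The intercept of $f_\ell$ is at most $\|f_\ell\|_\infty+\|f_\ell\|$ in absolute value. So, by \eqref{entire}, $|f_\ell-t|\le N^c$ on the complex disc of radius $\sqrt{\ln N}$ about $x_0$. By Jensen's formula, the equation $f_\ell=t$ has at most $c\ln N/\ln\ln N=ck$ solutions in $\Omega$. The $X_i$ are almost surely distinct, and (i) follows by taking $t=\pm1$.

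By the Dvoretzky--Kiefer--Wolfowitz inequality, the following holds with high probability in each subsample.
\begin{itemize}
\item[(S)] Every subset of $\Omega\times\{\pm1\}$ made of $O(k)$ intervals has frequency within $m^{-1/3}$ of its probability.
\end{itemize}
This applies to the level sets of the $f_\ell$ just considered. Note that $m^{-1/3}=o(1/k)$.

Put $j=\lfloor k/10\rfloor$, and extend $g^*$ to $[-2,2]$ with no new sign changes. The polynomial $\cJ_jg^*$ is bounded by $1$ and differs from $g^*$ by at most $c(1+k\,\dist(x,Z))^{-q-2}$. Lemma \ref{poly}(a) turns it into an element of $H$ of squared norm at most $N^{2/5+o(1)}$. Therefore $J(f_N)-2R^*\le ck^{-q-1}$. Proposition \ref{bag}(i) and \eqref{excess} now give
\[
\int_\Omega(|f_\ell|-1)_+\,dx+\int_\Omega\dist(x,Z)^q\,|f_\ell-g^*|\,dx\le ck^{-q-1}.
\]
Call $x$ \emph{exceptional} if, for some $\ell$, either $|f_\ell(x)|>2$, or $\dist(x,Z)\ge1/k$ and $|f_\ell(x)-g^*(x)|>1/8$. The exceptional set has length at most $c/k$. By (S), the support vectors in it have mass at most $cN/k$.

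Now let $I$ have length $M/k$, and let $I'$ be its middle third. For large $M$, the polynomial $P=\cJ_j\one_I$ is at least $1/2$ on $I'$. It also satisfies $0\le P\le\min\{1,c(1+k\,\dist(x,I))^{-2}\}$. Let $G$ be the function given by Lemma \ref{poly}(a). The points of $\cT_1$ with $y_if_1(X_i)\le0$ have $\alpha_i=C$, and each label has conditional probability at least $\eta_0$. So (S) gives
\[
\sum_{i\in\cV_1}\alpha_iG(X_i)\ge c_1MN/k,\qquad \sum_{i\in\cV_1,\,X_i\notin I}\alpha_iG(X_i)\le cN/k .
\]
On the other hand, by \eqref{kkt},
\[
\Big|\sum_{i\in\cV_1}\alpha_iy_iG(X_i)\Big|\le\|f_1\|\,\|G\|\le N^{7/10+o(1)}=o(N/k).
\]
Since $0\le G\le2$, each label has mass at least $(c_1M/4-c)N/k$ in $I$. Remove the exceptional points and take $M$ large. This proves (ii).

For (iii), apply the same bound to whichever of the intervals $z\pm[M/k,2M/k]$ has $g^*=y$. At its nonexceptional points, $yF\ge7L/8\ge7/4$. \qeda

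\begin{theorem}\label{two}
Assume (A) and (B), and fix $L\ge2$. There are constants $\theta,c>0$ with the following property. If $\cD$ is empty, or consists of at most $N^\theta$ arbitrary labelled points of $\Omega$, then with high probability
\[
\mu\{g^*\tf\le-1/4\}\ge c\qquad\text{and}\qquad R(\tf)\ge R^*+c .
\]
\end{theorem}

\emph{Proof:} We work on the event where the bounds of Proposition \ref{bag}(i), Lemma \ref{thick} and (S) hold for all $L$ subsamples. The constant $\theta\le1/5$ is chosen in Step 3. Comparison with $f=0$ shows that the optimal value in step (iv) is at most $cN$. In particular $\|\tf\|^2\le cN$. Let $p$ be the surrogate of $\tf$.

\medskip
\emph{Step 1: the size of $p$.} By \eqref{kkt},
\[
\sum_{i\in\cV}\alpha_i|\tf(X_i)|=\langle F,\tf\rangle+2\sum_{i\in\cV}\alpha_i\,(-y_i\tf(X_i))_+\le cN .
\]
So the sum of $|p(X_i)|$ over the points of $\cT_1$ with $y_if_1(X_i)\le0$ is at most $cm$. Apply (S) to the sets $\{|p|>t,\ yf_1\le0\}$ and integrate over $0\le t\le\|p\|_\infty$. This gives $\|p\|_1\le c+cm^{-1/3}\|p\|_\infty$. By Nikolskii's inequality, $\|p\|_\infty\le ck^2\|p\|_1$. Hence
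\begin{equation}\label{size}
\|p\|_1\le c,\qquad\|p\|_\infty\le ck^2 .
\end{equation}

Let $E=\{x\in\Omega:|p(x)|\ge3/4\}$, and let $s$ be the number of sign changes of $p$ along $E$. In Steps 2 and 3 we suppose that $s\le\theta k$ and reach a contradiction.

\medskip
\emph{Step 2: few sign changes make $F-\tf$ small in norm.} Put $u=F-\tf$ and $\beta_i=\alpha_i-\tilde\alpha_i$, with $\alpha_i=0$ on $\cD$. By \eqref{kkt},
\begin{equation}\label{diff}
\langle u,G\rangle=\sum_{i\in\cV\cup\cD}\beta_iy_iG(X_i)\qquad(G\in\cF).
\end{equation}
Let $B_+$ and $B_-$ be the sums of the positive and of the negative parts of the $\beta_i$. If $\beta_i<0$ then $\alpha_i<C$, so $B_-\le N^{\theta+o(1)}$ by Lemma \ref{thick}(i). If $\beta_i>0$ then $\tilde\alpha_i<C$, so $y_i\tf(X_i)\ge1$. In that case $X_i\in E$ and $y_i=\sgn\,p(X_i)$.

Choose one zero of $p$ at each of its $s$ sign changes along $E$, and multiply the corresponding linear factors. After scaling, we get a polynomial $h$ of degree $s$ which divides $p$, has the sign of $p$ on $E$, and has $\|h\|_\infty=1$. By \eqref{remez}, each of $|h|$ and $|p/h|$ is at least $e^{-ck}$ times its maximum on two thirds of $\Omega$. Thus $\|p/h\|_\infty\le e^{ck}\|p\|_\infty$. On $E$, it follows that
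\[
|h|\ge\frac{3}{4\|p/h\|_\infty}\ge N^{-o(1)} .
\]
Apply Lemma \ref{poly}(a) to $h$, with $j=\lceil\theta k\rceil$, and insert the resulting $G$ in \eqref{diff}. Every term with $\beta_i>0$ is positive, and we find
\[
N^{-o(1)}B_+-2B_-\le\|u\|\,N^{2\theta+o(1)} .
\]
Inserting $G=u$ gives $\|u\|^2\le(B_++B_-)\|u\|_\infty\le(B_++B_-)N^{o(1)}$. Together these imply $\|u\|^2\le N^{o(1)}(N^\theta+\|u\|N^{2\theta})$. Therefore
\begin{equation}\label{small}
\|u\|\le N^{2\theta+o(1)},\qquad B_+\le N^{4\theta+o(1)}=o(N/k).
\end{equation}

\medskip
\emph{Step 3: a function of such small norm cannot absorb the jump of $F$.} The points of $\cV$ with $y_i\tf(X_i)>1$ have $\tilde\alpha_i=0$, so their mass is at most $B_+$. By \eqref{small}, each of the sets in Lemma \ref{thick}(ii) and (iii) contains a point with $y_i\tf(X_i)\le1$.

From (ii), every interval of length $M/k$ in $\Omega$ has a point where $u\ge-2L-1$ and a point where $u\le2L+1$. By continuity, it has a point where $|u|\le2L+1$. From (iii), there are points $x_+$ and $x_-$ within $2M/k$ of $z$ with $u(x_+)\ge3/4$ and $u(x_-)\le-3/4$.

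Let $Q$ be the Taylor polynomial of $u$ of degree $j=\lceil7\theta k\rceil$. By Lemma \ref{poly}(b) and \eqref{small}, $\|u-Q\|_\infty\to0$. With $\delta=1-|z|$, define
\[
v(t)=Q(z+\delta t)\,(1-t^2)^j,\qquad|t|\le1 .
\]
By the extremal property of Chebyshev polynomials, the maximum of $|Q(z+\delta t)|$ on $|t|\le1$ is at most $4^j$ times its maximum on $|t|\le1/2$. So $|v|$ attains its maximum at a point $t_0$ with $1-t_0^2\ge3/16$, which gives $|t_0|\le0.91$. On $|t|\le0.95$, Bernstein's inequality gives $|v'|\le10j\|v\|_\infty$.

Put $\epsilon=10jM/(\delta k)$, which tends to $70\theta M/\delta$. Within $M/(\delta k)$ of $t_0$ there is a point where $|v|\le2L+2$. Hence $\|v\|_\infty\le2L+2+\epsilon\|v\|_\infty$, and $\|v\|_\infty\le4L+4$ if $\epsilon\le1/2$. At $t_\pm=(x_\pm-z)/\delta$ we have $(1-t_\pm^2)^j\to1$. Therefore
\[
\tfrac32-o(1)\le v(t_+)-v(t_-)\le4\epsilon\,(4L+4).
\]
Since $M$ does not depend on $\theta$, this is false for small $\theta$. We fix such a $\theta$ and conclude that $s>\theta k$.

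\medskip
\emph{Step 4: many sign changes produce many errors.} For complex $\varphi$ we have $|p(\cos\varphi)|\le\|p\|_\infty e^{\lceil7k\rceil|\mathrm{Im}\,\varphi|}$. Suppose that an arc of angles of length $\tau$ contains a point where $|p(\cos\varphi)|\ge3/4$. Jensen's formula at that point and \eqref{size} show that the arc contains at most $c\tau k+o(k)$ zeros. So, for a small constant $\tau$, at least $\theta k/2$ of the sign changes along $E$ take place in $\Omega'=[-\cos\tau,\cos\tau]$.

Choose points of $E\cap\Omega'$ that realize these changes, and discard the first and the last. Around each remaining point take the component of $\{|p|>1/2\}$ that contains it. These intervals are disjoint, lie in $\Omega'$, and carry alternating signs. As $Z$ is finite, $g^*p<-1/2$ on at least $\theta k/5$ of them. Call those intervals $I_l$.

On $I_l$, the function $|p|$ rises from $1/2$ to at least $3/4$ and returns to $1/2$. So $\int_{I_l}|p''|\ge1/(4\lambda(I_l))$. The $L^1$ Bernstein inequality, applied twice to the trigonometric polynomial $p(\cos\varphi)\sin\varphi$, gives $\int_{\Omega'}|p''|\le ck^2\|p\|_1\le ck^2$. By the Cauchy--Schwarz inequality,
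\[
\sum_l\lambda(I_l)\ge\frac{(\theta k/5)^2}{\sum_l1/\lambda(I_l)}\ge c .
\]
On these intervals $g^*\tf\le-1/4$, which proves the first claim. The second follows because $|2\eta-1|>0$ almost everywhere, so its integral over sets of measure at least $c$ is bounded away from zero. \qeda

\medskip
By placing the data on a segment, Theorem \ref{two} gives an example of inconsistency in every dimension. There are also examples with a density.

\begin{corollary}\label{radial}
Let $d\ge2$. Suppose that the distribution is invariant under rotations of $X$, and that its support is a spherical shell in $\Omega$ that does not contain the origin. Let $t$ be an affine function of $\|x\|^2$ that maps the shell onto $[-1,1]$, and suppose that the law of $(t(X),y)$ satisfies (A) and (B). Fix $L\ge2$ and let $\cD=\emptyset$. Then there are $c>0$ and costs $C\le1$ with $Cm\to\infty$, such that $R(\tf)\ge R^*+c$ with high probability.
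\end{corollary}

\emph{Proof:} Consider first the population procedure. In it, every $f_\ell$ equals $f_N$, and $\tf$ is any minimizer of
\begin{equation}\label{poppool}
\frac{\|f\|^2}{2LN}+\E[(1-yf(X))_+\one_{A_N}] .
\end{equation}
The components of these functions in $H$ are unique, hence radial.

Lemma \ref{poly} holds for radial functions and polynomials in $t$. Indeed, Taylor polynomials of radial functions are radial. In part (a), the product $TP$ now has degree at most $3j$ in $x$, and $(3j)!\,e^{cj}\le j^{4j}$ for large $j$.

By \eqref{stat}, the multipliers of $F=Lf_N$ form the measure $LN\one_{A_N}\,d\Pr$. Those of $\tf$ form the same measure times a factor in $[0,1]$, equal to $1$ on $\{y\tf<1\}$ and to $0$ on $\{y\tf>1\}$. The proofs of Lemma \ref{thick}(ii), (iii) and Theorem \ref{two} therefore apply in the variable $t$, with integrals in place of sums. Now (S) holds with no error for all sets, and $B_-=0$. So, for all large $N$, every minimizer of \eqref{poppool} has $\mu\{g^*\tf\le-1/4\}\ge c$, with $c$ independent of $N$.

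For large $N$ the intercept of $f_N$ is unique too. By \eqref{breg}, another minimizer $f_N+b$ must define the same set $A_N$, up to null sets. By Proposition \ref{bag}(iii), $f_N$ takes values on both sides of $1$ on the connected shell. This forces $b=0$.

Now fix a large integer $N$, put $C=N/m$ and let $m\to\infty$. The empirical objectives converge uniformly on sets where the norm and the intercept are bounded, so $f_\ell\to f_N$ uniformly on $\Omega$, in probability. Hence $\cV_\ell$ differs from $\cT_\ell\cap A_N$ in $\op(m)$ points. The objective of step (iv), divided by $LN$, then converges to \eqref{poppool} in the same sense. Both labels have positive probability in $A_N$, so the intercept of $\tf$ stays bounded. Thus $\tf$ approaches the set of minimizers of \eqref{poppool}, uniformly on $\Omega$.

It follows that there are increasing integers $m_N\ge N$ such that, for $m\ge m_N$, the bound $R(\tf)\ge R^*+c$ has probability at least $1-1/N$. Use the cost $N/m$ for $m_N\le m<m_{N+1}$. \qeda

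\subsection{The limiting error with many subsamples}

We return to assumption (A) alone, in any dimension and with any admissible costs. For an intensity $\kappa$, put
\[
U_\kappa=\{x:\kappa(1-2\rho)<\rho\},\qquad R_\kappa=R^*+\int_{U_\kappa}\frac{(1-2\rho)^2}{1-\rho}\,d\mu .
\]

\begin{theorem}\label{many}
Assume (A). Let $\cD$ have intensity $\kappa$, with $\mu\{\kappa(1-2\rho)=\rho\}=0$. For every $\epsilon>0$ there is $a>0$ such that, if $L\ge N^a$, then with high probability
\[
|R(\tf)-R_\kappa|\le\epsilon .
\]
For $\kappa=0$ one may take $a=c/\epsilon$. In particular, if $\ln L/\ln N\to\infty$, then $R(\tf)\to R_\kappa$ in probability, and the procedure is consistent if and only if $\kappa>\rho/(1-2\rho)$ holds $\mu$-almost everywhere.
\end{theorem}

\emph{Proof:} Put $N'=Cn=LN$ and $k'=\ln N'/\ln\ln N'$. Then $k/k'\le1/a+o(1)$. The constants $c$ below do not depend on $a$.

Let $\Lambda$ be the measure $(\one_{A_N}+\kappa)\,d\Pr$, and define $\sigma$ by $\int y\psi(x)\,d\Lambda=\int\psi\sigma\,d\mu$ for all bounded $\psi$. Outside the set $\{g^*f_N\le0\}$, whose measure tends to zero,
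\[
g^*\sigma=\begin{cases}(1+\kappa)(1-2\rho)&\text{off }W_N,\\ \kappa(1-2\rho)-\rho&\text{on }W_N.\end{cases}
\]
So, outside that set, the sign of $\sigma$ is
\[
g_N=g^*\,(1-2\,\one_{U_\kappa}\one_{W_N}),
\]
and $|\sigma|\ge\sigma_0:=\min\{1-2\rho,\,|\kappa(1-2\rho)-\rho|\}$. The function $\sigma_0$ is fixed and positive almost everywhere. By Proposition \ref{bag}(iii), $R(g_N)\to R_\kappa$. It remains to compare $\sgn\,\tf$ with $g_N$.

We first approximate $g_N$ in $H$. Let $P$ be the surrogate of $f_N$, and let $S=\{x\in[-2,2]^d:|P(x)|\ge1\}$. By \eqref{thin}, $\mu(S\triangle W_N)\to0$. Every line parallel to an axis meets $S$ in $O(k)$ intervals, so $\omega(\one_S,t)\le ckt$. Extend $g^*$ and $\one_{U_\kappa}$ by zero outside $\Omega$. They do not depend on $N$, and their moduli tend to zero with $t$.

Apply \eqref{jackson} to $g^*(1-2\,\one_{U_\kappa}\one_S)$ with $j=\lfloor k'/5\rfloor$, and then apply Lemma \ref{poly}(a). We obtain a nonrandom $G\in H$ with
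\[
\|G\|_\infty\le2,\qquad\|G\|^2\le(N')^{4/5+o(1)},\qquad\int|G-g_N|\,d\mu\le c/a+o(1).
\]

Let $\hat f$ be $\tf$ clipped to $[-1,1]$. Clipping does not increase the hinge loss, so the optimality of $\tf$ gives
\begin{equation}\label{compare}
\frac1n\sum_{i\in\cV\cup\cD}(1-y_i\hat f(X_i))\le\frac1n\sum_{i\in\cV\cup\cD}(1-y_iG(X_i))_++o(1).
\end{equation}
All summands lie in $[0,3]$. By Proposition \ref{bag}(ii) and Markov's inequality, replacing $\cV$ by $\bigcup_\ell(\cT_\ell\cap A_N)$ changes each side by $\op(1)$.

Since $\|\tf\|^2\le cN'$, the function $\hat f$ is within $1/N'$ of a clipped polynomial of degree $\lceil7k'\rceil$. These clipped polynomials form a bounded class of pseudo-dimension $O(\ln^dn)$. The uniform law of large numbers lets us replace both sums in \eqref{compare} by integrals with respect to $\Lambda$. We get
\[
\int\sigma\,(g_N-\hat f)\,d\mu\le c/a+\op(1),
\]
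and therefore
\[
\int\sigma_0\,\one\{\sgn\,\tf\ne g_N\}\,d\mu\le c/a+\op(1).
\]
For large $a$, this makes $\mu\{\sgn\,\tf\ne g_N\}\le\epsilon/2$ with high probability. If $\kappa=0$, then $\sigma_0\ge\eta_0(1-2\rho)$, and the last display gives directly $|R(\tf)-R(g_N)|\le c/a+\op(1)$. \qeda

\medskip
Take labels flipped with probability $0.1$. Each subsample has limiting error $0.1$. The pooled classifier has limiting error $0.1+0.64/0.9\approx0.81$. A constant intensity $\kappa<1/8$ leaves this limit unchanged, while any $\kappa>1/8$ brings it down to $0.1$.

\subsection{Enrichment with few subsamples}

When $L$ is fixed, the threshold disappears.

\begin{theorem}\label{repair}
Assume (A) and fix $L$. If $\cD$ has intensity $\kappa$, and $\kappa>0$ holds $\mu$-almost everywhere, then $R(\tf)\to R^*$ in probability.
\end{theorem}

\emph{Proof:} By \eqref{kkt} and Proposition \ref{bag}(i), $\|F\|^2=\op(N)$ and
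\[
\sum_{i\in\cV_\ell}\alpha_i=\|f_\ell\|^2+C\sum_{i\in\cT_\ell}(1-y_if_\ell(X_i))_+=N(2R^*+\op(1)).
\]
Since $C(1-t)_+\ge\alpha_i(1-t)$, every $f\in\cF$ satisfies
\begin{equation}\label{floor}
\tfrac12\|f\|^2+C\sum_{i\in\cV}(1-y_if(X_i))_+\ge\sum_{i\in\cV}\alpha_i-\tfrac12\|F\|^2=Cn\,(2R^*+\op(1)).
\end{equation}
Fix $G\in H$ with $\int|G-g^*|\,d\mu\le\epsilon$. At $f=G$, the left side of \eqref{floor} is at most $Cn(2R^*+\epsilon+\op(1))$, as one sees by extending the sum to all $n$ observations. By optimality, the total hinge loss of $\tf$ on $\cD$ exceeds that of $G$ by at most $n(\epsilon+\op(1))$. Clipping and applying the uniform law of large numbers as in the previous proof, we obtain
\[
\int\kappa\,(1-2\rho)\,|\hat f-g^*|\,d\mu\le(1+\bar\kappa)\epsilon+\op(1).
\]
The weight $\kappa(1-2\rho)$ is positive almost everywhere and $\epsilon$ is arbitrary. \qeda

\section{Conclusions}

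Under label noise, the support vectors of a subsample reproduce its classifier, but they cannot safely be merged with those of another subsample. One merge can destroy consistency, and merging many subsamples can produce a classifier that is wrong most of the time. Methods that return to the full sample and solve it to optimality, such as the Cascade SVM with feedback or the solver in \cite{HSD}, are not affected.

The results also explain the role of the enrichment step of \cite{BGQ}. Without it, the bagged procedure can be inconsistent. By Proposition \ref{bag}, the limiting density of support vectors with respect to $\mu$ is $2\rho$. With many subsamples, the critical intensity is this density divided by $2|2\eta-1|$. Sampling at a sufficiently large multiple of the density of support vectors is therefore enough when $\eta$ stays away from $1/2$.

Our results are asymptotic and concern a fixed kernel. For a fixed number of subsamples in dimension $d\ge2$, we have treated only data on a segment, and rotation invariant densities with slowly growing $Cm$. We expect the failure to be general there, but have not proved it. The range in which $L\to\infty$ more slowly than a large power of $N$ also remains open.

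\end{document}
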